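\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\levy}{\mathcal{L}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1.---}\ \ignorespaces}

\title{Generalized Lyapunov exponent and universality classes for multichannel
wires with L\'evy disorder and reflectionless channel mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation with $N$ channels in the three Dyson classes
$\beta=1,2,4$. The channels carry independent copies of a L\'evy noise. They are
mixed by random reflectionless scatterers which, together with free propagation,
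generate a dense subgroup of the unitary transfer matrices. The real part of the
L\'evy exponent is assumed to vary regularly at the origin, with index
$\alpha\in\,]0,2]$. For fixed $N$, we prove an explicit high energy formula for
the joint cumulant generating function of the $N$ Lyapunov exponents. For the sum
of the $p$ largest exponents it reduces to a product of Gamma functions. In this
limit the localisation length is $1+\beta(N-1)/\alpha$ times that of a single
channel. The case $N=1$ proves a formula of Texier, with no symmetry assumption
on the noise. For one channel and a noise with a finite moment of some positive
order, we also prove a converse: single parameter scaling of the generating
function forces regular variation.
\end{abstract}

In a one-dimensional random potential, the cumulants of the logarithm of the wave
function grow linearly with the distance. Their generating function per unit
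length is the generalized Lyapunov exponent (GLE). Single parameter scaling (SPS)
means that, at high energy $E=k^2$, the GLE is a fixed function multiplied by a
scale factor. Texier \cite{Tex} discovered that this function depends on the tail
of the disorder. For a symmetric noise with L\'evy exponent
$\levy(s)\simeq c|s|^\alpha$, he obtained
\begin{equation}\label{eq:Texier}
 \Lambda(q)\simeq
 \frac{c\,k^{-\alpha}\,\Gamma(\frac{1+\alpha}{2})}{\pi^{3/2}\,\Gamma(1+\frac\alpha2)}\,
 \Gamma\Big(\frac{\alpha+2+q}{2}\Big)\Gamma\Big(\frac{\alpha-q}{2}\Big)
 \sin\frac{\pi q}{2},\qquad -2-\alpha<q<\alpha,
\end{equation}
by truncating a perturbation series, and he posed the multichannel case as an
open problem. Comtet, Texier and Tourigny \cite{CTT} later recovered the case
$\alpha=1$ from an exact secular equation for Cauchy noise. In the finite variance
setting, the relation between the first two cumulants was studied rigorously in
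Ref.~\cite{SSS}.

With several channels, the explicit Lyapunov spectra known to us concern disorder
of finite variance. The theory of Dorokhov, Mello, Pereyra and Kumar (DMPK)
\cite{Dor,MPK,Bee} gives equally spaced exponents and a localisation length
proportional to $\beta(N-1)+2$; see \cite{SS,LSS} for mathematical treatments.
For Gaussian matrix white noise with $\beta=2$, Grabsch \cite{Gra} recently found
the Lyapunov spectrum at all energies. Fyodorov and Le Doussal \cite{FLD}
formulate a GLE for the multichannel white noise model, but leave its evaluation
aside. Here we compute the high energy multichannel GLE for every $\alpha$. As in
Dorokhov's model \cite{Dor}, the channels are coupled by forward scattering only.

Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, of real dimension $\beta$. For
$\psi(x)\in\mathbb F^N$, consider
\begin{equation}\label{eq:Schr}
 -\psi''+\operatorname{diag}(V_1,\dots,V_N)\,\psi=k^2\psi,\qquad
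 \mean{e^{-\mathrm i s\int_0^xV_j}}=e^{-x\levy(s)},
\end{equation}
where the $V_j$ are independent real L\'evy noises with $\re\levy\not\equiv0$.
The transfer matrices of the vector $(\psi',k\psi)$ belong to
\[
 G=\{g\in\mathrm{GL}(2N,\mathbb F):\ g^*Jg=J\},\qquad
 J=\begin{pmatrix}0&-I_N\\ I_N&0\end{pmatrix}.
\]
The unitary elements of $G$ form a compact group $K$. They commute with the free
propagation $e^{kxJ}$, so they describe reflectionless scatterers. At the points
of a Poisson process of rate $\nu>0$, we multiply $(\psi',k\psi)$ by independent
copies of a random matrix $C\in K$. These \emph{couplers} are independent of the
noise, and neither $\nu$ nor the law of $C$ depends on $k$. Let $M_x$ be the
resulting transfer matrix over $[0,x]$.

For $g\in G$, let $e^{H_1(g)},\dots,e^{H_N(g)}$ be the lengths produced by
Gram--Schmidt orthogonalisation of the first $N$ columns of $g$. We define
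\begin{equation}\label{eq:GLE}
 \Lambda_k(\bq)=\lim_{x\to\infty}\frac1x
 \ln\int_K\mean{e^{\bq\cdot H(M_xw)}}\D w,\qquad \bq=(q_1,\dots,q_N),
\end{equation}
where $\D w$ is the Haar probability measure on the initial conditions. For $N=1$
this is the growth rate of the $q$-th moment of the envelope
$(|\psi'|^2+k^2|\psi|^2)^{1/2}$. Except in Theorem~\ref{thm:main}(iii), we do not
assert that the limit exists: the statements hold for both the upper and the
lower limit.

\head{Main result}
We make two assumptions.
\begin{itemize}
\item[(C)] The support of the law of $C$ and the matrices $e^{tJ}$,
$t\in\mathbb R$, generate a dense subgroup of $K$.
\item[(R)] For some $\alpha\in\,]0,2]$ and all $\lambda>0$,
$\re\levy(\lambda s)/\re\levy(s)\to\lambda^\alpha$ as $s\to0^+$.
\end{itemize}
Write $(b)_s=\Gamma(b+s)/\Gamma(b)$, $|\bq|=\max_j|q_j|$, and
$\one_p=(1,\dots,1,0,\dots,0)$ with $p$ ones. Set
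\begin{equation}\label{eq:not}
 r=\frac\alpha2,\quad \theta=\frac\beta2,\quad \kappa_p=1+\theta(2N-p-1),\quad
 \ell_k=\re\levy(1/k),\quad
 A_k=\frac{N\,(\frac12)_r\;\ell_k}{(\theta N)_r\,(\kappa_N)_r}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $N$ and $\beta$, assume \textup{(C)} and \textup{(R)}, and let $k\to\infty$.

\smallskip\noindent\textup{(i)} For $1\le p\le N$ and $-2\kappa_p-\alpha<q<\alpha$,
\begin{equation}\label{eq:main}
 \boxed{\;\frac{\Lambda_k(q\one_p)}{A_k}\longrightarrow
 -\,\frac{\Gamma(\frac{\beta p+\alpha}{2})}{\Gamma(\frac{\beta p}2)}\;
 \frac{\Gamma(\frac{\alpha-q}2)}{\Gamma(-\frac q2)}\;
 \frac{\Gamma(\kappa_p+\frac{\alpha+q}2)}{\Gamma(\kappa_p+\frac q2)}\;}
\end{equation}
If $\alpha<2$, the ratio tends to $+\infty$ for every other real $q$.

\smallskip\noindent\textup{(ii)} For real $\bq$ with $|\bq|<\alpha$, one has
$\Lambda_k(\bq)/A_k\to F(\bq)$. If $\alpha=2$,
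\begin{equation}\label{eq:F2}
 F(\bq)=\frac\theta4\sum_{j=1}^Nq_j\,\big[q_j+2+2\beta(N-j)\big].
\end{equation}
If $\alpha<2$, then, with $a=\alpha+\kappa_0-1$,
\begin{align}
 F(\bq)&=\frac1{|\Gamma(-r)|}\sum_{n=0}^\infty
 \frac{(a+2n)\,\Gamma(a+n)\,\Gamma(r+n)}{n!\;\Gamma(r+n+\kappa_0)}\,
 \big[R_{r+n}(\bq)-1\big],\label{eq:F}\\
 R_y(\bq)&=\prod_{j=1}^N
 \frac{(y+\kappa_j)_\theta\;\big(y+\theta(j-1)\big)_\theta}
 {(y+\kappa_j+q_j/2)_\theta\;\big(y+\theta(j-1)-q_j/2\big)_\theta}.\label{eq:R}
\end{align}

\noindent\textup{(iii)} There is a neighbourhood of $0$ in $\mathbb C^N$,
independent of $k$, with the following properties. For large $k$, the limit
\eqref{eq:GLE} exists uniformly on it, is analytic, and is unchanged if $w$ is
fixed instead of averaged. Moreover $\Lambda_k/A_k\to F$ uniformly on it. Hence
every joint cumulant per unit length of $H(M_xw)$, divided by $A_k$, converges to
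the corresponding derivative of $F$ at $0$.
\end{theorem}

For $N=\beta=1$ one has $K=\{e^{tJ}\}$, so (C) holds without couplers ($C=I$).
This is the model of Ref.~\cite{Tex}. Then $\kappa_1=1$, and the reflection
formula turns \eqref{eq:main} into \eqref{eq:Texier} on the same interval, with
$ck^{-\alpha}$ replaced by $\re\levy(1/k)$. In this case (R) is also necessary
for SPS, in the following sense.

\begin{theorem}\label{thm:conv}
Let $N=\beta=1$, without couplers. Suppose that
$\mean{|\int_0^1V|^d}<\infty$ for some $d>0$. Suppose also that there are numbers
$c_k>0$ such that, as $k\to\infty$, $\Lambda_k(q)/c_k$ has a finite limit for each
$q\in\,]0,d]$, and that this limit is nonzero for some $q\in\,]0,d[$. Then
\textup{(R)} holds.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three steps. We first reduce the GLE to
the contribution of one impurity, using an approximate eigenfunction in the
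manner of small noise expansions for Gaussian systems \cite{APW,KM}. We then
evaluate this contribution by the interpolation method of Okounkov and Olshanski
\cite{Oko,OO}. Finally we reach complex $\bq$ by making Le Page's spectral gap
argument \cite{LP,BL} uniform in $k$.

\head{Models}
Since $K$ is connected, (C) holds whenever the support of the law of $C$ has an
interior point. The couplers may therefore be rare and close to the identity, and
no isotropy is required. Some coupling is needed for $N\ge2$, as the channels
would otherwise be independent.

Let $(b,\sigma^2,m)$ be the L\'evy triplet of $\int_0^xV_j$, with jumps compensated
on $|v|\le1$. Then
\[
 \re\levy(s)=\tfrac12\sigma^2s^2+\int(1-\cos sv)\,m(\D v).
\]
Assumption (R) covers Gaussian white noise, stable noises of any skewness, and
Poisson impurities whose weights have finite variance or a tail
$\mathrm{Prob}\{|v|>y\}$ varying regularly with index $-\alpha$. It includes the
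marginal density $|v|^{-3}$. The mean of the potential need not vanish or exist.

We record two consequences of (R). Let $m_k$ be the image of $m$ under
$v\mapsto u=v/k$. For $0<\alpha'<\alpha$, $y\ge1$ and large $k$, Potter's bound
\cite[Thm.~1.5.6]{BGT} gives
\begin{equation}\label{eq:tail}
 m_k(|u|>y)\le y\int_0^{2/y}\re\levy(s/k)\,\D s\le
 \mathrm{const}\cdot\ell_k\,y^{-\alpha'} .
\end{equation}
Next, the symmetric L\'evy exponents $\re\levy(s/k)/\ell_k$ converge to
$|s|^\alpha$. Let $f$ be smooth and even, with $f(0)=0$ and $f=O(|u|^d)$ at
infinity for some $d<\alpha$. The continuity theorem for infinitely divisible laws
\cite[Thm.~8.7]{Sato}, combined with \eqref{eq:tail}, yields
\begin{equation}\label{eq:I}
 \frac1{\ell_k}\Big[\frac{\sigma^2f''(0)}{2k^2}+\int f\,\D m_k\Big]
 \longrightarrow I_\alpha[f]:=
 \begin{cases}
 \displaystyle\frac{4^r(\frac12)_r}{|\Gamma(-r)|}
 \int_{\mathbb R}\frac{f(u)\,\D u}{|u|^{1+\alpha}},&\alpha<2,\\[3mm]
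 f''(0),&\alpha=2 .
 \end{cases}
\end{equation}
The same holds for $f\,1_{|u|\le U}$, because the limiting L\'evy measure has no
atoms.

\head{Formalism}
The vector $H(g)$ is the abelian part of the Iwasawa decomposition of $g$. Denote
by $g\cdot w$ the $K$-part of $gw$, and define, for functions on $K$,
\[
 \pi_\bq(g)f(w)=e^{\bq\cdot H(gw)}f(g\cdot w),\qquad
 \varphi_\bq(g)=\int_Ke^{\bq\cdot H(gw)}\,\D w .
\]
One has $\pi_\bq(g_2g_1)=\pi_\bq(g_1)\pi_\bq(g_2)$. The restricted roots of $G$ are
$\pm e_i\pm e_j$, with multiplicity $\beta$, and $\pm2e_j$, with multiplicity $1$.
The half sum of the positive roots is thus $2\rho$, where
$\rho_j=\theta(N-j)+\frac12$. We put
\[
 z=\rho+\bq/2,\qquad v_p(g)=e^{H_1(g)+\dots+H_p(g)},
\]
and use three standard facts \cite{Hel,Kna}.
\begin{itemize}
\item[(a)] (Harish-Chandra) $\varphi_\bq(g)$ is bi-invariant under $K$. It is
invariant under permutations and sign changes of the $z_j$.
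\item[(b)] (Kostant) If $g$ has singular values $e^{\pm\tau_1},\dots,e^{\pm\tau_N}$,
then $H(gw)$ lies in the convex hull of the signed permutations of
$(\tau_1,\dots,\tau_N)$.
\item[(c)] (Jacobian on the isotropic Grassmannian) If $f(w)$ depends only on the
span of the first $p$ columns of $w$, then
$\int_Kf(g\cdot w)\,v_p(gw)^{-2\kappa_p}\,\D w=\int_Kf\,\D w$.
\end{itemize}

An impurity of weight $ku$ in channel $j$ has transfer matrix $T_j(u)=I+uX_j$,
where $X_j$ is the matrix unit at position $(j,N+j)$. Its singular values are $1$
and $e^{\pm\tau}$, with $2\sinh\tau=|u|$. By (a), the function
$\varphi_\bq(u):=\varphi_\bq(T_j(u))$ is even and independent of $j$. By (b),
\begin{equation}\label{eq:growth}
 e^{\bq\cdot H(T_j(u)w)}\le(1+|u|)^{|\bq|}.
\end{equation}

We shall also use the noise deprived of its jumps $|u|>U$, where $1\le U\le\infty$
is fixed. The corresponding positive semigroup $S^U_x=\mean{\pi_\bq(M_x)}$ acts on
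smooth functions with generator $kZ+\mathcal M+\mathcal D_k$. Here $Z$ and $D_j$
are the derivatives at $0$ of $\pi_\bq(e^{tJ})$ and $\pi_\bq(T_j(u))$, the coupler
term is $\mathcal Mf(w)=\nu\mean{f(Cw)-f(w)}$, and
\[
 \mathcal D_k=\sum_{j=1}^N\Big\{b_kD_j+\frac{\sigma^2}{2k^2}D_j^2+
 \int_{|u|\le U}\big[\pi_\bq(T_j(u))-1-u1_{|u|\le1}D_j\big]\,m_k(\D u)\Big\},
\]
with $b_k=b/k+\int_{1/k<|u|\le1}u\,m_k(\D u)$. For $U<\infty$ all moments of $M_x$
are finite, and this is It\^o's formula. For $U=\infty$ it remains true when
$\int_{|u|>1}|u|^{|\bq|}\,\D m_k<\infty$, since by \eqref{eq:growth} the large jumps
then add a bounded operator on $C(K)$.

\head{Reduction to one impurity}
For $d>0$, let $\omega_d(u)=u^2$ for $|u|\le1$ and $\omega_d(u)=|u|^d$ otherwise.
Put
\[
 \eta_k=\frac{\sigma^2}{k^2}+\int_{|u|\le U}\omega_d\,\D m_k,\qquad
 \bar\Lambda^U_k(\bq)=N\Big[\frac{\sigma^2\varphi_\bq''(0)}{2k^2}
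 +\int_{|u|\le U}(\varphi_\bq-1)\,\D m_k\Big].
\]
The next lemma does not use (R).

\begin{lemma}\label{lem:av}
Assume \textup{(C)} and $\eta_k\to0$. Let $\bq$ be real, with either $|\bq|<d$, or
$N=\beta=1$ and $q=d$. There are $\delta_k\to0$ such that, for large $k$ and all
$x\ge0$, $w\in K$,
\begin{equation}\label{eq:av}
 \tfrac12\,e^{x(\bar\Lambda^U_k-\delta_k\eta_k)}\le S_x^U1(w)
 \le2\,e^{x(\bar\Lambda^U_k+\delta_k\eta_k)} .
\end{equation}
\end{lemma}

\begin{proof}
As the noise is not deterministic, $k^{-2}=O(\eta_k)$. The Cauchy--Schwarz
inequality gives $|b_k|\le|b|/k+[m(|v|>1)\,\eta_k]^{1/2}$. Hence $b_k\to0$ and
$b_k/k=O(\eta_k)$.

Write $\mathcal D_k1=b_kf_0+f_k$ with $f_0=\sum_jD_j1$. Then
$\int_Kf_k\,\D w=\bar\Lambda^U_k$, and $f_k/\eta_k$ is an average over $u$ of the
functions
\[
 \frac1{\omega_d(u)}\sum_j\big[\pi_\bq(T_j(u))1-1-u1_{|u|\le1}D_j1\big]\in C(K),
\]
extended by continuity to $u=0$. These depend piecewise continuously on $u$. They
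also have uniform limits as $u\to\pm\infty$. The limit is zero if $|\bq|<d$, by
\eqref{eq:growth}, and it is $|w_{21}|^d$ in the other case. So the $f_k/\eta_k$
stay in a compact subset of $C(K)$.

Differentiating the Gram--Schmidt procedure gives
$f_0(w)=\sum_iq_i(w^*\Sigma w)_{ii}$, where $\Sigma=\frac12\sum_j(X_j+X_j^*)$. The
matrix $\Sigma$ anticommutes with $J$, so $Z^2f_0=-4f_0$. Thus $g_0=Zf_0/4$ solves
$Zg_0=-f_0$. The functions
\[
 \tilde f_k=\big[f_k+(b_k/k)\,\mathcal Mg_0-\bar\Lambda^U_k\big]/\eta_k
\]
have mean zero and again stay in a compact set.

Fix $\delta>0$. By the Peter--Weyl theorem, there are a finite dimensional space
$\mathcal E$ of smooth functions of mean zero, invariant under left translations,
and bounded $e_k\in\mathcal E$ with $\|\tilde f_k-e_k\|_\infty\le\delta$. The
inverse of $kZ+\mathcal M$ on $\mathcal E$ exists and is bounded uniformly for
large $k$. Otherwise, along a sequence $k\to\infty$, there would be unit vectors
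$h_k\to h$ in $\mathcal E\subset L^2(K)$ with $(kZ+\mathcal M)h_k\to0$. Dividing by
$k$ gives $Zh=0$. Taking the scalar product with $h_k$, and using that $Z$ is
antisymmetric, gives $\mean{\|h(C\,\cdot)-h\|_2^2}=0$. By (C), $h$ is constant.
This is impossible for a unit vector of mean zero.

Let $g_k=-(kZ+\mathcal M)^{-1}e_k$, and take as trial function
\[
 \Phi_k=1+(b_k/k)\,g_0+\eta_kg_k .
\]
Then $\|\Phi_k-1\|_{C^2}=O(\eta_k)$ and
\[
 (kZ+\mathcal M+\mathcal D_k)\Phi_k
 =\bar\Lambda^U_k+\eta_k(\tilde f_k-e_k)+\mathcal D_k(\Phi_k-1).
\]
By Taylor's formula and \eqref{eq:growth}, the norm of
$\mathcal D_k:C^2(K)\to C(K)$ is $O(|b_k|+\eta_k)=o(1)$. Also
$\bar\Lambda^U_k=O(\eta_k)$. For large $k$, the right-hand side therefore differs
from $\bar\Lambda^U_k\Phi_k$ by at most $2\delta\eta_k\Phi_k$. Positivity and
Gronwall's inequality place $S^U_x\Phi_k$ between the two functions
$e^{x(\bar\Lambda^U_k\pm2\delta\eta_k)}\Phi_k$. Since $\Phi_k\to1$ uniformly and
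$\delta$ is arbitrary, \eqref{eq:av} follows.
\end{proof}

Now assume (R), and take $U=\infty$ and $|\bq|<d<\alpha$. Then $\eta_k=O(\ell_k)$,
by \eqref{eq:tail} and the inequality $u^2\le3(1-\cos u)$ for $|u|\le1$.
Lemma~\ref{lem:av} and \eqref{eq:I} give
\begin{equation}\label{eq:red}
 \Lambda_k(\bq)/\ell_k\longrightarrow N\,I_\alpha[\varphi_\bq-1].
\end{equation}

We next show that \eqref{eq:red} holds for $\bq=q\one_p$ on the whole interval
$-2\kappa_p-\alpha<q<\alpha$. We work with functions on the Grassmannian, as in
(c). By (c), the adjoint of $\pi_{q\one_p}(g)$ is
$\pi_{(-2\kappa_p-q)\one_p}(g^{-1})$. In particular $\varphi_{q\one_p}(u)$ is
invariant under $q\mapsto-2\kappa_p-q$. On our interval one can choose
$s\in[1,\infty]$ such that $d_0=|q+2\kappa_p/s|<\alpha$. Then (c) and
\eqref{eq:growth} give
\begin{equation}\label{eq:Ls}
 \varphi_{q\one_p}(u)\le\|\pi_{q\one_p}(T_j(u))\|_{L^s\to L^s}\le(1+|u|)^{d_0}.
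\end{equation}

Fix $U<\infty$. Lemma~\ref{lem:av} now applies to every real $\bq$, with
$\eta_k=O(\ell_k)$. It bounds the $L^\infty$ norm of $S_x^U$ by
$2e^{x(\bar\Lambda^U_k+o(\ell_k))}$. The matrix $M_x^{-1}$ has the law of the
transfer matrix obtained by replacing $(J,V,C)$ with $(-J,-V,C^{-1})$, and the
lemma applies equally to that model. By duality, the same bound holds for the
$L^1$ norm of $S^U_x$. By interpolation, it holds in $L^s$.

The deleted jumps occur at rate $\lambda=Nm_k(|u|>U)$. They act through the
positive operator
$\mathcal B=\sum_j\int_{|u|>U}\pi_{q\one_p}(T_j(u))\,m_k(\D u)$. Expand the full
semigroup according to the number of such jumps. Keeping only the first term for
the lower bound, we get
\[
 \tfrac12\,e^{x(\bar\Lambda^U_k-o(\ell_k)-\lambda)}
 \le\mean{\varphi_{q\one_p}(M_x)}
 \le2\,e^{x(\bar\Lambda^U_k+o(\ell_k))}
 \sum_{n\ge0}\frac{(2x\|\mathcal B\|_{L^s\to L^s})^n}{n!}.
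\]
For $d_0<\alpha'<\alpha$, both $\lambda$ and $\|\mathcal B\|$ are
$O(\ell_kU^{d_0-\alpha'})$, by \eqref{eq:tail} and \eqref{eq:Ls}. Letting $x$, then
$k$, then $U$ tend to infinity proves \eqref{eq:red}.

\head{The universal function}
We must now evaluate $I_\alpha[\varphi_\bq-1]$. The key is that a suitable
transform of $\varphi_\bq(u)$ factorises over the $N$ variables. The Taylor
coefficients of $\varphi_\bq(u)$ are one-row interpolation polynomials of type
$BC$ \cite{OO}, and related product expansions for their $q$-analogues appear in
Ref.~\cite{KNS}. We prove directly the identity that we need.

Let $Y\in[0,1]$ be a random variable with moments
\begin{equation}\label{eq:Y}
 \mean{Y^s}
 =\frac{(\theta N)_s\,(\kappa_N)_s}{(\frac{\kappa_0}2)_s\,(\frac{\kappa_0+1}2)_s}
 =\frac{4^s(\theta N)_s\,(\kappa_N)_s}{(\kappa_0)_{2s}},\qquad s\ge0 .
\end{equation}
It exists because $\theta N+\kappa_N=\kappa_0$ and $|\theta N-\kappa_N|\le1$.
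Indeed the smaller of $\theta N,\kappa_N$ is at most $\kappa_0/2$ and the larger is
at most $(\kappa_0+1)/2$. So $Y$ is a product of two independent, possibly
degenerate, Beta variables. Put
$\chi_\bq(u)=\langle\varphi_\bq(\sqrt Y\,u)\rangle$, and let $B$ be Euler's Beta
function.

\begin{lemma}\label{lem:Lap}
Let $u=2\sinh(\xi/2)$ and $t=y+(\kappa_0-1)/2$. For real $\bq$ and large $y$,
\begin{equation}\label{eq:Lap}
 \int_0^\infty e^{-t\xi}\,u^{\kappa_0-1}\chi_\bq(u)\,\D\xi=B(y,\kappa_0)\,R_y(\bq).
\end{equation}
\end{lemma}

\begin{proof}
Below, $\mu$ denotes a partition with at most $N$ parts, and $|\mu|$ is the sum of
its parts. Call a family of even real analytic functions $f_\bq(u)$ on $\mathbb R$
\emph{admissible} if it has two properties:
\begin{itemize}
\item its coefficient of $u^{2n}$ is a symmetric polynomial of degree at most $n$
in $z_1^2,\dots,z_N^2$;
\item for every $\mu$, the function $f_{2\mu}$ is a polynomial in $u$ of degree at
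most $2\mu_1$.
\end{itemize}

\emph{Step 1: uniqueness.} A symmetric polynomial $P$ of degree at most $n$ in the
$z_j^2$ is zero if it vanishes at $z=\rho+\mu$ for all $|\mu|\le n$. We recall the
usual proof, by induction on $n+N$, for all grids $\rho_j=\theta(N-j)+s$ with
$s>0$. The case $N=0$ is trivial. The restriction of $P$ to $z_N=s$ vanishes, by
the case of $N-1$ variables with $s+\theta$ in place of $s$. Hence
$P=\tilde P\prod_j(z_j^2-s^2)$. If $n<N$, this forces $P=0$. Otherwise $\tilde P$
satisfies the hypothesis with $n-N$ and $s+1$, so it is zero.

The only partition with $|\mu|\le n$ and $\mu_1\ge n$ is $(n)$. An admissible
family is therefore determined by the coefficients of $u^{2n}$ at
$\bq=2n\one_1$, for $n\ge0$. We call these its leading coefficients.

\emph{Step 2: the left-hand side.} The function $H(T_1(u)w)$ is analytic and
vanishes at $u=0$. So the coefficient of $u^{2n}$ in $\varphi_\bq$ is a polynomial
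of degree at most $2n$ in $\bq$, and (a) gives the first property.

Let $\mathbf a$ and $\mathbf b$ be rows $1$ and $N+1$ of the first $p$ columns of
$w$. Then
\[
 v_p(T_1(u)w)^2=\det\big[I_p-\mathbf a^*\mathbf a
 +(\mathbf a+u\mathbf b)^*(\mathbf a+u\mathbf b)\big],
\]
where $\det$ is the product of the eigenvalues. Over each of the three fields,
$\det(Q+\mathbf c^*\mathbf c)=(1+\mathbf cQ^{-1}\mathbf c^*)\det Q$ for $Q>0$ and a
row $\mathbf c$. By continuity in $Q$, the determinant above is a polynomial of
degree at most $2$ in $u$. Since
$e^{2\mu\cdot H}=\prod_pv_p^{2(\mu_p-\mu_{p+1})}$, the second property follows.
Thus $\varphi$ and $\chi$ are admissible.

The leading coefficients of $\varphi$ are $\int_K|w_{N+1,1}|^{2n}\D w$. Let $\varrho$
be the squared norm of the lower half of the first column of $w$. Apply (c) with
$p=1$, $f=1$ and $g=\operatorname{diag}\big((1-s)^{-1/4}I_N,(1-s)^{1/4}I_N\big)$.
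This gives $\int_K(1-s\varrho)^{-\kappa_1}\D w=(1-s)^{-\kappa_1/2}$, so $\varrho$ has
moments $(\kappa_1/2)_n/(\kappa_1)_n$. Given $\varrho$, the direction of that lower
half is uniform on the sphere of $\mathbb F^N$, because $K$ contains
$\operatorname{diag}(O,O)$ for every unitary $O$. Hence
\begin{equation}\label{eq:lead}
 \int_K|w_{N+1,1}|^{2n}\,\D w
 =\frac{(\theta)_n\,(\kappa_1/2)_n}{(\theta N)_n\,(\kappa_1)_n}.
\end{equation}
Multiply by \eqref{eq:Y} and use $\kappa_N=(\kappa_1+1)/2$. The leading
coefficients of $\chi$ are then
\begin{equation}\label{eq:leadchi}
 (\theta)_n\,(\kappa_1+n)_n\big/(\kappa_0)_{2n}.
\end{equation}

\emph{Step 3: the right-hand side.} The numerator of \eqref{eq:R} telescopes, and
\[
 B(y,\kappa_0)R_y(\bq)=\Gamma(\kappa_0)\,
 \frac{\Gamma(t+\frac\theta2)}{\Gamma(t+1-\frac\theta2)}
 \prod_{j=1}^N\prod_\pm
 \frac{\Gamma(t\pm z_j+\frac{1-\theta}2)}{\Gamma(t\pm z_j+\frac{1+\theta}2)} .
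\]
For $\lambda>0$, Euler's integral reads
\begin{equation}\label{eq:Euler}
 \frac{\Gamma(t-\zeta+\frac{1-\lambda}2)}{\Gamma(t-\zeta+\frac{1+\lambda}2)}
 =\frac1{\Gamma(\lambda)}\int_0^\infty e^{-t\xi}\,e^{\zeta\xi}
 \big(2\sinh\tfrac\xi2\big)^{\lambda-1}\D\xi .
\end{equation}
Each of the $2N$ factors has this form with $\lambda=\theta$. For $\beta=1$ the
remaining ratio has this form too, with $\lambda=\frac12$ and $\zeta=0$. For
$\beta=2$ it equals $1$. For $\beta=4$ it equals $t$, which acts as $\D/\D\xi$.

The inverse Laplace transform is thus a convolution, differentiated once if
$\beta=4$. Rescale the convolution variables as $\xi_i=\xi s_i$, with $\sum_is_i=1$.
The convolution becomes a power of $\xi$ times a Dirichlet integral of
\[
 \prod_i e^{\zeta_i\xi s_i}
 \Big(\frac{\sinh(\xi s_i/2)}{\xi s_i/2}\Big)^{\lambda_i-1}.
\]
This integral is real analytic in $\xi$ and invariant under signed permutations of
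$z$. It is even in $\xi$, since $\xi\mapsto-\xi$ amounts to $z\mapsto-z$. Its
coefficient of $\xi^{2n}$ has degree at most $2n$ in $z$. After the differentiation
for $\beta=4$, the power in front is $\xi^{\kappa_0-1}$ in all three cases. So the
inverse transform equals $u^{\kappa_0-1}\tilde\chi_\bq(u)$, where $\tilde\chi$ is
even, is real analytic, and has the first property.

Now take $\bq=2\mu$, and set $E_{j,i}=(y+\kappa_j+i)(y+\theta j-1-i)$. Since
$\kappa_j+\theta j=\kappa_0$, each $E_{j,i}$ equals $t^2$ minus a constant. With
$\mu'$ the conjugate partition,
\[
 R_y(2\mu)=\prod_{j=1}^N\prod_{i=0}^{\mu_j-1}\frac{E_{j,i}}{E_{j-1,i}}
 =\prod_{i=0}^{\mu_1-1}\frac{E_{\mu'_{i+1},i}}{E_{0,i}}
 =\sum_{n=0}^{\mu_1}\frac{a_n}{E_{0,0}\cdots E_{0,n-1}} .
\]
The last equality is the Newton expansion of the numerator as a polynomial in
$t^2$. By \eqref{eq:Euler}, the Laplace transform of $u^{\kappa_0-1+2n}$ is
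\[
 B(y-n,\kappa_0+2n)=B(y,\kappa_0)\,\frac{(\kappa_0)_{2n}}{E_{0,0}\cdots E_{0,n-1}} .
\]
Therefore $\tilde\chi_{2\mu}(u)=\sum_{n\le\mu_1}a_nu^{2n}/(\kappa_0)_{2n}$, and
$\tilde\chi$ is admissible.

For $\mu=(n)$, the coefficient $a_n$ is the value of $\prod_{i<n}E_{1,i}$ at the
zero $y=n$ of $E_{0,n-1}$. This value is $(\theta)_n(\kappa_1+n)_n$. The leading
coefficients of $\tilde\chi$ are thus given by \eqref{eq:leadchi}, and Step~1
yields $\tilde\chi=\chi$.
\end{proof}

We can now prove parts (i) and (ii) of Theorem~\ref{thm:main}.

Let first $\alpha=2$. By admissibility, $\varphi''_\bq(0)$ is a multiple of
$\sum_j(z_j^2-\rho_j^2)$. Equation \eqref{eq:lead} with $n=1$ shows that the
multiple is $1/(2N\kappa_N)$. Then \eqref{eq:red} gives
$F=\theta\sum_j(z_j^2-\rho_j^2)$, which is \eqref{eq:F2}. For $\bq=q\one_p$ it
equals $\theta p\,\frac q2(\kappa_p+\frac q2)$, which is \eqref{eq:main}.

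Let now $\alpha<2$. On the ranges of (i) and (ii), the bounds \eqref{eq:growth} and
\eqref{eq:Ls} give $\chi_\bq(u)=O(u^d)$ for some $d<\alpha$. By analytic
continuation, \eqref{eq:Lap} holds for all $y\ge r$. Differentiating the binomial
series of $u^{-a}=e^{-a\xi/2}(1-e^{-\xi})^{-a}$ gives
\[
 \frac{\D u}{u^{1+\alpha}}=u^{\kappa_0-1}\sum_{n\ge0}
 \frac{(a+2n)\,\Gamma(a+n)}{2\,n!\,\Gamma(a+1)}\;e^{-(a/2+n)\xi}\,\D\xi .
\]
All terms are positive and $\int_0^\infty|\chi_\bq-1|\,u^{-1-\alpha}\D u<\infty$, so
we may integrate term by term. The value $t=a/2+n$ corresponds to $y=r+n$, and we
obtain
\[
 \mean{Y^r}\int_0^\infty\frac{\varphi_\bq(u)-1}{u^{1+\alpha}}\,\D u
 =\sum_{n\ge0}\frac{(a+2n)\,\Gamma(a+n)}{2\,n!\,\Gamma(a+1)}\,
 B(r+n,\kappa_0)\,\big[R_{r+n}(\bq)-1\big].
\]
By \eqref{eq:Y} and $a+1=\kappa_0+2r$, this says that
$N\ell_k\,I_\alpha[\varphi_\bq-1]=A_kF(\bq)$, with $F$ given by \eqref{eq:F}. Part
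(ii) follows from \eqref{eq:red}.

For $\bq=q\one_p$ the product \eqref{eq:R} telescopes:
\[
 \frac{\Gamma(r+n)\,R_{r+n}(q\one_p)}{\Gamma(r+n+\kappa_0)}
 =\prod_{i=1}^3\frac{\Gamma(s_i+n)}{\Gamma(1+a-s_i+n)},\qquad
 (s_1,s_2,s_3)=\big(r-\tfrac q2,\ r+\kappa_p+\tfrac q2,\ r+\theta p\big).
\]
Dougall's ${}_5F_4$ sum \cite[\S4.4]{Bai} states that, for
$\re(1+a-s_1-s_2-s_3)>0$,
\[
 \sum_{n\ge0}\frac{(a+2n)\Gamma(a+n)}{n!}
 \prod_{i=1}^3\frac{\Gamma(s_i+n)}{\Gamma(1+a-s_i+n)}
 =\frac{\Gamma(s_1)\Gamma(s_2)\Gamma(s_3)\,\Gamma(1+a-s_1-s_2-s_3)}
 {\prod_{i<j}\Gamma(1+a-s_i-s_j)} .
\]
Treat $r$ as a complex variable, with $a=2r+\kappa_0-1$. The condition becomes
$\re r<0$, and the sum equals
\[
 \Gamma(-r)\,(\theta p)_r\,(-q/2)_r\,(\kappa_p+q/2)_r .
\]
This vanishes at $q=0$, so replacing $R$ by $R-1$ does not change the value. By
Stirling's formula $R_y-1=O(y^{-2})$. The terms of the subtracted series are
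therefore $O(n^{2\re r-3})$, locally uniformly in $r$. The identity extends
meromorphically to $\re r<1$. As $\Gamma(-r)<0$ for $0<r<1$, we obtain
\eqref{eq:main}.

Finally, the right-hand side of \eqref{eq:main} tends to $+\infty$ at both ends of
the interval. The function $q\mapsto\ln\mean{\varphi_{q\one_p}(M_x)}$ is convex and
vanishes at $0$ and $-2\kappa_p$. This gives the last assertion of (i). \qed

\head{Convergence of the cumulants}
Convergence for real $\bq$ does not control the higher derivatives, so part (iii)
needs a separate argument. By \eqref{eq:I} and \eqref{eq:growth}, $F$ is analytic
near $0$. Its first derivatives $F_j=\partial F/\partial q_j(0)$ satisfy
\begin{equation}\label{eq:gap}
 F_1>F_2>\dots>F_N>F_{N+1}:=-F_N .
\end{equation}
For $\alpha=2$ this is read off \eqref{eq:F2}. For $\alpha<2$, write
\begin{equation}\label{eq:logR}
 \ln R_y(\bq)=\sum_j\big[h_y(z_j)-h_y(\rho_j)\big],\qquad
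 h_y(z)=-\ln\big[(y+\rho_1+z)_\theta\,(y+\rho_1-z)_\theta\big].
\end{equation}
The function $h_y$ is even. It is strictly convex for $|z|<y+\rho_1$, because the
trigamma function decreases. Since $\rho_1>\dots>\rho_N>0$ and the weights in
\eqref{eq:F} are positive, \eqref{eq:gap} follows.

The vector $H(gw)$ depends on $w$ only through the flag spanned by its first $N$
columns, and we now work on the space of these flags. Regard the span of the first
$p$ columns as a real subspace of dimension $\beta p$, with unit Pl\"ucker vector
$\hat w_p$. Put $d_p(w,w')=\|\hat w_p\wedge\hat w'_p\|$ and
$\operatorname{dist}=\max_pd_p$. Let $P_p(g)$ be the product of the $p$ largest
singular values of $g$, so that $P_0=1$ and $P_{N+1}=P_{N-1}$.

The exterior power of $g$ of order $\beta p$ maps $\hat w_p$ to a vector of norm
$v_p(gw)^\beta$. Its two largest singular values are $P_p^\beta$ and
$P_p^{\beta-2}P_{p-1}P_{p+1}$. Therefore
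\begin{equation}\label{eq:contr}
 \frac{d_p(g\cdot w,g\cdot w')}{d_p(w,w')}\le
 \frac{P_p^{2\beta-2}\,P_{p-1}\,P_{p+1}}{v_p(gw)^\beta\,v_p(gw')^\beta}.
\end{equation}
Moreover $P_p(g)^t\le\mathrm{const}_t\cdot\varphi_{t\one_p}(g)$ for $t>0$. To see
this, reduce to an ordered diagonal $g$ by the Cartan decomposition, and keep only
the leading coordinate of $\hat w_p$.

Take $g=M_x$ with $x=L/A_k$. By \eqref{eq:av} and part (ii), for small fixed real
$t$,
\[
 \mean{v_p(M_xw)^t}\le
 2\exp\Big\{L\big[t(F_1+\dots+F_p)+O(t^2)+o(1)\big]\Big\}
\]
uniformly in $w$, where $o(1)$ refers to $k\to\infty$. For $t>0$ the same bound,
with another prefactor, holds for $\mean{P_p^t}$. Apply H\"older's inequality to
the five factors in \eqref{eq:contr}. The moment of small order $\delta$ of the
left-hand side is at most
\[
 \mathrm{const}_\delta\cdot
 \exp\big\{L\,[-\delta(F_p-F_{p+1})+O(\delta^2)+o(1)]\big\}.
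\]
By \eqref{eq:gap}, we may fix $\delta$ small and then $L$ large so that, for all
large $k$,
\begin{equation}\label{eq:half}
 \mean{\operatorname{dist}(M_x\cdot w,M_x\cdot w')^\delta}
 \le\tfrac12\operatorname{dist}(w,w')^\delta .
\end{equation}

Consider $Q_k(\bq)=\mean{\pi_\bq(M_{L/A_k})}$ on the $\delta$-H\"older functions of
the flag. By \eqref{eq:half}, the Markov operator $Q_k(0)$ contracts the H\"older
seminorm by a factor $\frac12$. Hence $Q_k(0)^n$ is a projection onto the constants
plus $O(2^{-n})$, uniformly in $k$.

We have $|H(gw)|\le\ln\|g\|$, and the maps $w\mapsto g\cdot w$ and $w\mapsto H(gw)$
have Lipschitz constants polynomial in $\|g\|$. For complex $|\bq|\le1$, the
H\"older operator norm of $\pi_\bq(g)$ is therefore at most
$\mathrm{const}_\delta\cdot\|g\|^{c(\delta+|\bq|)}$, where $c$ depends only on $N$
and $\beta$. By \eqref{eq:av}, $\mean{\|M_x\|^{\alpha/2}}$ is bounded uniformly for
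large $k$ and $x\le L/A_k$. We may assume that $\delta$ was chosen with
$c\delta<\alpha/4$. Then the operators $\mean{\pi_\bq(M_x)}$, $x\le L/A_k$, are
analytic and uniformly bounded on a fixed polydisc. By Cauchy's estimate, they
differ from their values at $\bq=0$ by $O(|\bq|)$.

The resolvents of $Q_k(0)$ are uniformly bounded on the set
$\{|\lambda|\ge\frac23,\ |\lambda-1|\ge\frac16\}$. On a smaller fixed polydisc,
$Q_k(\bq)$ thus has a simple analytic eigenvalue $\lambda_k(\bq)$ with
$|\lambda_k-1|<\frac16$, and the rest of its spectrum lies in $|\lambda|<\frac23$.
With $n=\lfloor xA_k/L\rfloor$, it follows that
\[
 \mean{e^{\bq\cdot H(M_xw)}}
 =\lambda_k(\bq)^n\,\big[1+O(|\bq|)+O((4/5)^n)\big]
\]
uniformly in $w$. After shrinking the polydisc once more, the limit \eqref{eq:GLE}
exists uniformly, with or without the average over $w$. It equals
$(A_k/L)\ln\lambda_k(\bq)$. The analytic functions $\Lambda_k/A_k$ are uniformly
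bounded and converge to $F$ at real points. Vitali's theorem completes the proof
of Theorem~\ref{thm:main}. \qed

\head{Lyapunov spectrum and single parameter scaling}
We keep assumptions (C) and (R). The Lyapunov exponents are
$\gamma^{(j)}=\partial\Lambda_k/\partial q_j(0)$. Let
$\gamma_*=2^{-\alpha}\Gamma(\alpha)\,\ell_k$. Differentiating \eqref{eq:main} at
$q=0$ gives
\begin{equation}\label{eq:spec}
 \frac{\gamma^{(1)}+\dots+\gamma^{(p)}}{\gamma_*}\longrightarrow
 N\,\frac{(\theta p)_r\,(\kappa_p)_r}{(\theta N)_r\,(\kappa_N)_r}.
\end{equation}
In particular $\gamma_*$ is the high energy exponent of a single channel. For
$\alpha=2$ we recover the DMPK spectrum $\gamma^{(j)}\propto1+\beta(N-j)$. Heavy
tails change it. For instance, with $N=3$ and $\beta=1$, Cauchy disorder gives the
ratios $45:19:8$ instead of $3:2:1$.

Subtract the cases $p=N$ and $p=N-1$ of \eqref{eq:spec}, and use
$(s+1)_r=(1+r/s)(s)_r$. The localisation length $1/\gamma^{(N)}$ then satisfies
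\begin{equation}\label{eq:xi}
 \frac{\gamma_*}{\gamma^{(N)}}\longrightarrow1+\frac{\beta(N-1)}{\alpha}.
\end{equation}
The DMPK factor $\beta(N-1)+2$ is thus replaced by $\beta(N-1)+\alpha$.

Let $\gamma_1$ and $\gamma_2$ be the mean and the variance of $\ln v_p(M_xw)$ per
unit length, and let $\Psi=\Gamma'/\Gamma$. The second order of \eqref{eq:main} is
the SPS relation
\begin{equation}\label{eq:SPS}
 \frac{\gamma_2}{\gamma_1}\longrightarrow
 \Psi(1)-\Psi\Big(\frac\alpha2\Big)+\Psi\Big(\kappa_p+\frac\alpha2\Big)-\Psi(\kappa_p).
\end{equation}
For $N=1$ this is the value $2/\alpha$ found in Ref.~\cite{Tex}. For $\alpha=2$ it
is $1/\kappa_p$, which vanishes as $N\to\infty$. For $\alpha<2$ it tends to the
positive number $\Psi(1)-\Psi(\alpha/2)$.

The smallest exponent behaves differently. For bounded complex $z$, Stirling's
formula gives $h_y''(0)\sim2\theta(y+\rho_1)^{-2}$ and
$h_y^{(4)}(z)=O((y+\rho_1)^{-4})$ as $y+\rho_1\to\infty$. Since $\rho_N=\frac12$
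and $\rho_1\sim\theta N$, Eq.~\eqref{eq:logR} yields
\[
 R_y(0,\dots,0,q)-1=\tfrac14h_y''(0)\,\big[q(1+q/2)+O(N^{-2})\big],
\]
uniformly for $y>0$ and bounded complex $q$. Insert this in \eqref{eq:F}. Taking
$k\to\infty$ first, the cumulants of $H_N$ per unit length satisfy
$\gamma_2/\gamma_1=1+O(N^{-2})$ and $\gamma_n/\gamma_1=O(N^{-2})$ for each $n\ge3$.
In a thick wire, the cumulants of the smallest exponent therefore obey the
Gaussian form of SPS for every $\alpha$.

\head{Universality classes for one channel}
We now prove Theorem~\ref{thm:conv}. Take $U=\infty$. The moment assumption is
equivalent to $\int_{|v|>1}|v|^d\,m(\D v)<\infty$, so $\eta_k\to0$ by dominated
convergence. Lemma~\ref{lem:av} gives
$\Lambda_k(q)=\bar\Lambda^\infty_k(q)+o(\eta_k)$ for $0<q\le d$.

The function $(\varphi_d-1)/\omega_d$ has positive finite limits at $0$ and at
infinity. It is positive in between, since for $u\ne0$ the map
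$q\mapsto\varphi_q(u)$ is strictly convex and equals $1$ at $q=0$ and $q=-2$. Hence
$\Lambda_k(d)$ is of the exact order $\eta_k$, and $\eta_k=O(c_k)$.

Let $\mathfrak m_k$ be the image under $u\mapsto|u|$ of the measure
$c_k^{-1}(\sigma^2k^{-2}\delta_0+\omega_d\,m_k)$. These measures have bounded mass
on the compact space $[0,\infty]$. Every weak limit point $\mathfrak m$ satisfies
\begin{equation}\label{eq:limm}
 \int_{[0,\infty[}\frac{\varphi_q(u)-1}{\omega_d(u)}\,\mathfrak m(\D u)
 =\lim_{k\to\infty}\frac{\Lambda_k(q)}{c_k},\qquad0<q<d .
\end{equation}

This determines $\mathfrak m$ on $[0,\infty[$. Indeed, for $u=2\sinh\tau$ and
uniform $w$, one has $e^{2H(T(u)w)}=\cosh2\tau+\sinh2\tau\cos\phi$ with $\phi$
uniform. The left-hand side of \eqref{eq:limm} is analytic for $|\re q|<d$. On the
imaginary axis it is a L\'evy--Khintchine exponent, with Gaussian term
$\mathfrak m(\{0\})\,q^2/16$ and L\'evy density
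\[
 h\longmapsto\frac{2e^h}\pi\int_{2|\sinh h|<u<\infty}
 \frac{\mathfrak m(\D u)}{\omega_d(u)\sqrt{u^2-4\sinh^2h}} .
\]
The exponent determines both. The last integral is an Abel transform in the
variable $4\sinh^2h$. A second Abel transform returns $\pi$ times the tail function
of $\mathfrak m/\omega_d$.

All limit points thus have the same restriction to $[0,\infty[$, which is nonzero
by hypothesis. Consequently
\[
 \frac{\re\levy(s/k)}{c_k}\longrightarrow
 \ell(s)=\int_{[0,\infty[}\frac{1-\cos su}{\omega_d(u)}\,\mathfrak m(\D u).
\]
The function $\ell$ is continuous, and its zeros form a proper closed subgroup of
$\mathbb R$. So $\ell>0$ on some interval $]0,s_0]$. Hence
$\re\levy(\lambda s)/\re\levy(s)$ has the positive limit
$\ell(\lambda s_0)/\ell(s_0)$ as $s\to0^+$, for every $\lambda\in\,]0,1]$. By the
characterisation theorem for regular variation \cite[Thm.~1.4.1]{BGT}, the limit
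exists for all $\lambda>0$ and equals $\lambda^\alpha$ for some real $\alpha$.
Finally, $\ell(0)=0$ gives $\alpha>0$, and $\ell(2s)\le4\ell(s)$ gives $\alpha\le2$.
\qed

\head{Conclusion}
Under assumptions (C) and (R), the high energy GLE of an $N$-channel wire depends
on the microscopic model only through $N$, $\beta$, $\alpha$ and the scale
$\re\levy(1/k)$. The formula of Ref.~\cite{Tex} is the case $N=1$ of
Theorem~\ref{thm:main}, and the DMPK spectrum is its case $\alpha=2$. For one
channel, Theorem~\ref{thm:conv} shows that noises with a finite moment of positive
order produce no further class.

The proofs keep $N$ fixed and give no rate of convergence in $k$. The chiral
classes, couplings that violate (C), and the converse for $N\ge2$ are not treated
here.

\begin{thebibliography}{99}\small

\bibitem{Tex} C. Texier, \emph{Generalized Lyapunov exponent of random matrices
and universality classes for SPS in 1D Anderson localisation}, EPL \textbf{131},
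17002 (2020); arXiv:1910.01989.

\bibitem{CTT} A. Comtet, C. Texier and Y. Tourigny, \emph{The generalized Lyapunov
exponent for the one-dimensional Schr\"odinger equation with Cauchy disorder: some
exact results}, arXiv:2110.01522.

\bibitem{SSS} R. Schrader, H. Schulz-Baldes and A. Sedrakyan, \emph{Perturbative
test of single parameter scaling for 1D random media}, arXiv:math-ph/0405019.

\bibitem{Dor} O. N. Dorokhov, JETP Lett. \textbf{36}, 318 (1982); Phys. Rev. B
\textbf{37}, 10526 (1988).

\bibitem{MPK} P. A. Mello, P. Pereyra and N. Kumar, Ann. Phys. \textbf{181}, 290
(1988).

\bibitem{Bee} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).

\bibitem{SS} C. Sadel and H. Schulz-Baldes, \emph{Random Lie group actions on
compact manifolds: a perturbative analysis}, arXiv:0802.2909.

\bibitem{LSS} A. W. W. Ludwig, H. Schulz-Baldes and M. Stolz, J. Stat. Phys.
\textbf{152}, 275 (2013).

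\bibitem{Gra} A. Grabsch, \emph{Exact Lyapunov spectrum and localization length of
the multichannel disordered Schr\"odinger equation}, arXiv:2611.34455.

\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, \emph{Exact spectral integrability
of a finite-channel random Schr\"odinger operator: from fermionization of the
Dyson--Riccati gas to Kontsevich integral}, arXiv:2610.27154.

\bibitem{APW} L. Arnold, G. Papanicolaou and V. Wihstutz, SIAM J. Appl. Math.
\textbf{46}, 427 (1986).

\bibitem{KM} R. Khasminskii and N. Moshchuk, SIAM J. Appl. Math. \textbf{58}, 245
(1998).

\bibitem{Oko} A. Okounkov, \emph{BC-type interpolation Macdonald polynomials and
binomial formula for Koornwinder polynomials}, arXiv:q-alg/9611011.

\bibitem{OO} A. Okounkov and G. Olshanski, \emph{Limits of BC-type orthogonal
polynomials as the number of variables goes to infinity}, arXiv:math/0606085.

\bibitem{LP} \'E. Le Page, \emph{Th\'eor\`emes limites pour les produits de
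matrices al\'eatoires}, in Lecture Notes in Math. \textbf{928} (Springer, 1982).

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with
Applications to Schr\"odinger Operators} (Birkh\"auser, 1985).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular
Variation} (Cambridge University Press, 1987).

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible
Distributions} (Cambridge University Press, 1999).

\bibitem{Hel} S. Helgason, \emph{Groups and Geometric Analysis} (Academic Press,
1984), Chapters I and IV.

\bibitem{Kna} A. W. Knapp, \emph{Representation Theory of Semisimple Groups}
(Princeton University Press, 1986), Chapters V and VII.

\bibitem{KNS} Y. Komori, M. Noumi and J. Shiraishi, \emph{Kernel functions for
difference operators of Ruijsenaars type and their applications}, SIGMA
\textbf{5}, 054 (2009).

\bibitem{Bai} W. N. Bailey, \emph{Generalized Hypergeometric Series} (Cambridge
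University Press, 1935).

\end{thebibliography}
\end{document}
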